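\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\vv{\mathbf{v}}
\def\s{\sigma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\NN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}
\def\one{\mathbf{1}}
\def\dist{\mathrm{dist}}
\def\LT{\mathrm{LT}}
\def\hLT{\widehat{\mathrm{LT}}}
\def\TC{\mathrm{TC}^0}

\title{Large Weights Help Neural Networks Exactly When Depth Does}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For neural networks (NNs) of fixed depth and polynomial width, we ask whether weights of superpolynomial size add approximation power. Vardi and Shamir showed that, under regular input distributions, such weights can be removed from a rectified linear unit (ReLU) network by raising its depth from $k$ to $3k+3$. We show that they cannot in general be removed at the same depth. Specifically, with a single hidden layer, we give a bounded Lipschitz target that is represented by $d$ neurons but cannot be approximated, at any width, unless the output weights have total size $2^{\Omega(d)}$. For every $k\ge 2$, we prove that large weights add power at depth $k$ if and only if one more layer adds power to depth-$k$ networks with small weights. The same equivalence holds for the binary activation function. Consequently, large weights help at every depth unless the depth hierarchy of threshold circuits collapses.
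\end{abstract}

\section{Introduction} \label{sec:intro}

The approximation power of a neural network (NN) depends on its width, its depth and the size of its weights. The tradeoff between the first two has been studied extensively, cf.\ \cite{Barron, ES, Daniely, Safran}. The third is less well understood, although it is the quantity that regularization controls during training.

Consider a neuron of the last hidden layer. It contributes
\begin{equation}
c\,\s(\w\cdot\x_{in}+b)
\end{equation}
to the output, where $\x_{in}$ is its input, $\w$ its weight vector, $b$ its threshold, $c$ its output weight, and $\s(t)=\max(0,t)$ the rectified linear unit (ReLU). On a bounded domain, $\w$ can be normalized and $b$ confined to a bounded interval \cite{QZX}. This moves all the magnitude into the output weights. Since large terms may cancel, these need not be small even when the target function is bounded.

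Vardi and Shamir \cite{VS} asked whether a bounded function of $d$ variables can require weights that are superpolynomial in $d$. They proved that it cannot, under mild conditions on the input distribution, provided that one may add layers. A function approximated at depth $k$ with polynomial width is also approximated at depth $3k+3$ with polynomial width and polynomial weights. This leaves open whether large weights are ever needed \emph{at the given depth}.

For the binary activation function the question is older. Goldmann, H{\aa}stad and Razborov \cite{GHR} proved that one extra layer removes the large weights of a threshold circuit; see also \cite{GK}. The extra layer is necessary at depth one \cite{Hastad} and at depth two \cite{GHR}, where the optimal exponential bounds are due to Sherstov \cite{Sherstov}. At greater depths its necessity is unknown. To our knowledge it had not been derived even from the assumption that the depth hierarchy is strict.

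The purpose of this paper is to determine when large weights can be removed without adding layers. We obtain three results.
\begin{itemize}
\item For ReLU networks with a single hidden layer they cannot. Output weights of any prescribed size up to $2^{\Omega(d)}$ can be necessary, up to a polynomial factor and regardless of the width (Theorem \ref{thm:single}).
\item For every $k\ge2$, they can be removed from ReLU networks of depth $k$ if and only if small-weight networks of every constant depth reduce to depth $k$ (Theorem \ref{thm:equiv}). This is our main result. The proof turns any separation of depth $k+1$ from depth $k$ into a separation of large weights from small weights at depth $k$.
\item For every $k\ge 2$, they can be removed from threshold circuits of depth $k$ if and only if all of $\TC$ has small-weight circuits of depth $k$ (Theorem \ref{thm:binary}).
\end{itemize}
We emphasize that for $k\ge3$ these are equivalences and not unconditional lower bounds. For ReLU networks with $k\geq5$, an unconditional bound would solve an open problem in circuit complexity, as explained at the end of Section \ref{sec:multiple}. Also, our input distributions satisfy the conditions of \cite{VS} but are constructed for the purpose. We make no claim about a prescribed distribution such as the Gaussian.

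Two earlier ideas enter the proofs. The comparison of nearby level sets of a linear form with large coefficients comes from the depth-two lower bounds in \cite{GHR, Sherstov}, and Section \ref{sec:single} adapts it to real-valued approximation. The product estimate in Section \ref{sec:transfer} is an $L^2$ version of the XOR lemma of Levin \cite{Levin}, whose connection with approximation by linear sums is due to Chen, Lyu and Williams \cite{CLW}. The new step is to combine them so that nothing is needed about the hidden layers except that they fail to approximate one function.

The rest of the paper has four parts. Section \ref{sec:single} treats a single hidden layer. Section \ref{sec:transfer} establishes a transfer property that is independent of the architecture. Section \ref{sec:multiple} applies it to multiple hidden layers, for both activation functions, and Section \ref{sec:summary} concludes.

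\section{Large Weights for NNs with Single Hidden Layer} \label{sec:single}

We begin with ReLU networks
\begin{equation} \label{Nx}
N(\x)=c_0+\sum_j c_j\s(\w_j\cdot\x+b_j),\qquad \x\in\Omega=[0,5/4]^d .
\end{equation}
Throughout the paper we write $e(t)=\exp(2\pi\mathrm{i}t)$, and $\one[\cdot]$ denotes an indicator.

\subsection{Reduced form}

On $\Omega$ we have $\|\x\|\le X:=2\sqrt d$. By \cite[Section 2]{QZX}, every network \eqref{Nx} agrees on $\Omega$ with a finite sum
\begin{equation} \label{reduced}
\sum_j \hat c_j\s(\hat\w_j\cdot\x+\hat b_j),\qquad \|\hat\w_j\|=1,\quad |\hat b_j|\le X.
\end{equation}
Let $\|N\|_*$ be the infimum of $\sum_j|\hat c_j|$ over all such representations. The first part of the next statement keeps track of the coefficients in this reduction.

\begin{proposition} \label{prop:reduced}
Every network \eqref{Nx} satisfies
\begin{equation} \label{pathnorm}
\|N\|_*\le 2|c_0|+2\sum_j|c_j|\,(\|\w_j\|+|b_j|).
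\end{equation}
Moreover, for any probability measure on $\Omega$ and any bounded measurable $f$,
\begin{equation} \label{waves}
|\E[fN]|\le 4\sqrt d\,\|N\|_*\sup_{\omega\in\R^d}|\E[f(\x)e(\omega\cdot\x)]| .
\end{equation}
\end{proposition}

\begin{proof}
If $\w\neq0$ and $|b|\le X\|\w\|$, then $\s(\w\cdot\x+b)$ is $\|\w\|$ times a neuron of the kind in \eqref{reduced}. Otherwise it equals $0$ or $\w\cdot\x+b$ on all of $\Omega$. On $\Omega$ we have $\w\cdot\x=\s(\w\cdot\x)-\s(-\w\cdot\x)$ and $1=\s(x_1+1)-\s(x_1)$. This gives \eqref{pathnorm}.

The argument of each neuron in \eqref{reduced} lies in $[-2X,2X]$. On that interval $\s$ agrees with the $8X$-periodic function equal to $\max(0,2X-|t-2X|)$ on $[-2X,6X]$. This is a translate of a centered tent function, whose Fourier coefficients are nonnegative and sum to its height $2X$. Each neuron in \eqref{reduced} is therefore a series of functions $e(\omega\cdot\x)$ whose coefficients have absolute sum $2X=4\sqrt d$, and \eqref{waves} follows.
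\end{proof}

\subsection{Lower bound on the output weights}

We now construct a narrow network that is almost orthogonal to every plane wave.

\begin{theorem} \label{thm:single}
Let $d$ be even, let $M$ be an integer with $2\le M\le 2^{d/80}$, and let $0<\rho\le1/4$. There exist a nonempty set $A\subset\{0,1\}^d$ and a network $f$ of the form \eqref{Nx}, with $d$ neurons and $\|f\|_*\le 8dM$, such that the following holds. On each cube $\vv+[0,\rho]^d$, $\vv\in A$, the function $f$ is constant with value $\pm1$. If $\x$ is uniform on the union of these cubes, then every network \eqref{Nx}, of any width, satisfies
\begin{equation} \label{single_lb}
\E\,(f(\x)-N(\x))^2\ge 1-72\,d^{3/2}\,\frac{\|N\|_*}{M}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=d/2$ and $\kappa(\theta)=\big((1+|\cos\pi\theta|)/2\big)^{1/2}$. We first find $a_1,\dots,a_p\in\{1,\dots,M\}$ such that
\begin{equation} \label{Ibound}
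I:=\int_{-1/2}^{1/2}|1-e(t)|\prod_{j=1}^p\kappa(ta_j)\,dt\le \frac{9}{M^2}.
\end{equation}
Choose the $a_j$ independently and uniformly. For $1/M\le|t|\le1/2$, summing the geometric series gives $|\E\, e(ta_j)|\le 1/(2M|t|)\le1/2$. Thus $\E\cos^2(\pi ta_j)\le3/4$, and Jensen's inequality yields
$$
\E\,\kappa(ta_j)\le\Big(\frac{1+\sqrt3/2}{2}\Big)^{1/2}=\cos\frac{\pi}{12}\le 2^{-1/20}.
$$
For $|t|<1/M$ we use $|1-e(t)|\le2\pi|t|$ and $\kappa\le1$. Hence $\E I\le 2\pi/M^2+2\cdot2^{-p/20}\le 9/M^2$, and some choice satisfies \eqref{Ibound}.

Let $T(\vv)=\sum_{j=1}^p a_jv_jv_{p+j}$ on $\{0,1\}^d$, let $h$ be its most frequent value, and set
$$
A=\{\vv: T(\vv)\in\{h,h+1\}\}.
$$
Then $|A|2^{-d}\ge 1/(pM+1)\ge1/(dM)$. Define
$$
f(\x)=-2h-1+2\sum_{j=1}^p a_j\big(\s(2x_j+2x_{p+j}-3)-\s(2x_j+2x_{p+j}-4)\big).
$$
On $\vv+[0,\rho]^d$ the $j$-th difference equals $v_jv_{p+j}$. So $f=2(T(\vv)-h)-1$ there, which is $\pm1$ for $\vv\in A$. Normalizing the neurons gives $\|f\|_*\le 8\sqrt2\,pM+2(2pM+1)\le 8dM$, because $pM\ge 80$.

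Next, let $\vv$ be uniform on $\{0,1\}^d$ and let $\omega\in\R^d$. The expectation of $e(tT(\vv)+\omega\cdot\vv)$ is a product over the pairs $(v_j,v_{p+j})$. The $j$-th factor is one quarter of the bilinear form of
$$
\begin{pmatrix}1&1\\1&e(ta_j)\end{pmatrix}
$$
at two vectors of length $\sqrt2$. This matrix has spectral norm $2\kappa(ta_j)$, so the factor has modulus at most $\kappa(ta_j)$. Since
$$
\one[T=h+1]-\one[T=h]=\int_{-1/2}^{1/2}(e(-t)-1)\,e(t(T-h))\,dt,
$$
we obtain
$$
\big|\E\big[(\one[T=h+1]-\one[T=h])\,e(\omega\cdot\vv)\big]\big|\le I .
$$
Conditioning on $\vv\in A$ multiplies the left side by at most $dM$. Adding an independent uniform vector from $[0,\rho]^d$ multiplies it by at most one. Therefore $|\E[f(\x)e(\omega\cdot\x)]|\le 9d/M$, and \eqref{waves} gives $|\E[fN]|\le36d^{3/2}\|N\|_*/M$. Finally, $\E(f-N)^2\ge1-2\E[fN]$.
\end{proof}

Take $\rho=1/4$ and $M=\lfloor2^{d/80}\rfloor$. The conditional density of each coordinate, given the others, is then at most $4$. The cubes are at least $3/4$ apart, so $f$ agrees on them with a bounded $3$-Lipschitz function on $\R^d$. If the width and all parameters of $N$ are bounded by $S\geq 1$, then $\|N\|_*\le6\sqrt d\,S^3$ by \eqref{pathnorm}. A mean squared error of $1/2$ thus requires $S=2^{\Omega(d)}$.

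The theorem also limits training with a penalty on the weights. The passage from a norm bound to a sample bound follows the approach of \cite{Parkinson}.

\begin{corollary}
In Theorem \ref{thm:single} let $\rho\le1/(4d)$. Let $\x_1,\dots,\x_n$ be any points in the cubes and let $\lambda>0$. If $N$ minimizes $\frac1n\sum_i(N(\x_i)-f(\x_i))^2+\lambda\|N\|_*$ over networks \eqref{Nx} of all widths, then
$$
\E(f-N)^2\ge1-288\,d^2n/M .
$$
\end{corollary}

\begin{proof}
For $\vv\in A$ let $u(\x)=\sum_i(2v_i-1)(x_i-v_i)$. We have $|u|\le1/4$ on the cube at $\vv$ and $u\le-3/4$ on the other cubes. So $\s(2u+3/2)-\s(2u+1/2)$ equals one on the former and zero on the latter, and its norm is at most $4\sqrt d$. A signed sum of at most $n$ such functions interpolates the data. Comparing objective values gives $\|N\|_*\le4n\sqrt d$, and \eqref{single_lb} applies.
\end{proof}

Such training can therefore need $2^{\Omega(d)}$ samples, although $f$ is an affine function of $d/2$ known features.

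\section{Transfer property} \label{sec:transfer}

The preceding proof relies on the expansion of a neuron into plane waves, which has no counterpart in deeper layers. We now replace it by a hypothesis that any depth separation will supply.

Let $(Y,\mu)$ be a probability space and write $\langle u,v\rangle=\E_\mu[uv]$. Let $R\geq 1$ be an integer and $0<\gamma\le1$. Suppose we are given a measurable $Z:Y\to\{0,\dots,R\}$, a real function $\varphi$ and a number $\beta\in[1,2)$ with
\begin{equation} \label{witness}
\|\varphi\|_{L^2(\mu)}=1,\qquad |\langle\varphi,e(\beta Z)\rangle|\ge\gamma .
\end{equation}
In our applications $\varphi$ is nearly orthogonal to all small networks. The frequency $\beta$ will come from the following observation.

\begin{lemma} \label{lem:dft}
Let $g:\{0,\dots,R\}\to[-B,B]$, $B>0$, and suppose $|\langle\varphi,g(Z)\rangle|\ge\epsilon$. Then $|\langle\varphi,e(\beta Z)\rangle|\ge\epsilon/(B(R+1))$ for some $\beta\in[1,2)$.
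\end{lemma}

\begin{proof}
The discrete Fourier expansion $g(z)=\sum_{j=0}^R\alpha_je(jz/(R+1))$ has $|\alpha_j|\le B$. Choose $j$ to maximize $|\langle\varphi,e(jZ/(R+1))\rangle|$ and put $\beta=1+j/(R+1)$.
\end{proof}

\subsection{Construction} \label{sec:construction}

For an integer $m\ge1$ define
\begin{equation} \label{params}
P=\lceil26R/\gamma\rceil,\qquad K=mP^2,\qquad L=(m+1)PK,\qquad H=5m^2P^52^m .
\end{equation}
Let $a_1,\dots,a_L$ list the integers
\begin{equation} \label{multipliers}
u\,2^v,\qquad P\le u<2P,\quad 0\le v\le m,
\end{equation}
each repeated $K$ times. Take independent random variables $\y_1,\dots,\y_L$ with law $\mu$, a uniform sign $s\in\{-1,1\}$, and a binomial variable $\zeta$ with parameters $K$ and $1/2$. Set
\begin{equation} \label{hint}
W=\sum_{i=1}^La_iZ(\y_i),\qquad \xi=(s+1)K+\zeta,\qquad h=W+\xi .
\end{equation}
Since $L\le2m^2P^3$ and $R\le P$, we have $0\le h\le 2^{m+1}PLR+3K<H$.

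The networks will receive $\y=(\y_1,\dots,\y_L)$ and the binary digits of $h$. Their target is
\begin{equation} \label{target}
f=\frac{2(h-W)-3K}{3K}=\frac{2s}{3}+\frac{2\zeta-K}{3K}.
\end{equation}
It has two properties.
\begin{itemize}
\item It is an affine function, with large coefficients, of the values $Z(\y_i)$ and the digits of $h$.
\item It satisfies $1/3\le sf\le1$ and $\E[sf]=2/3$.
\end{itemize}

\subsection{Correlation bound}

By a \emph{section} of a function $G(\y,h)$ we mean a function on $Y$ obtained by fixing $h$ and all but one of the $\y_i$.

\begin{theorem} \label{thm:transfer}
Assume \eqref{witness}. Let $G:Y^L\times\{0,\dots,H-1\}\to[-1,1]$ be measurable, and suppose that every section $g$ of $G$ satisfies $|\langle\varphi,g\rangle|\le4^{-m}$. Then
\begin{equation} \label{corr}
|\E[s\,G(\y,h)]|\le10\,m^3P^7\,2^{-m}.
\end{equation}
\end{theorem}

\begin{proof}
Define
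$$
\Psi(t)=\E[s\,e(t\xi)],\qquad \Gamma(t)=\max_{0\le j<H}\big|\E[G(\y,j)\,e(tW)]\big| .
$$
Then $|\Psi(t)|=|\sin 2\pi Kt|\,|\cos\pi t|^K$. Also $\Gamma\le1$, and $\Gamma$ is even because $G$ is real. We insert $\one[h=j]=\int_{-1/2}^{1/2}e(t(W+\xi-j))\,dt$ and use the independence of $(s,\xi)$ and $\y$ to obtain
\begin{equation} \label{fourier}
|\E[s\,G(\y,h)]|\le H\int_{-1/2}^{1/2}|\Psi(t)|\,\Gamma(t)\,dt .
\end{equation}
There are three ranges of $t$.
\begin{enumerate}
\item For $|t|\le2^{-m}/P$ we use $|\Psi(t)|\le2\pi K|t|$. This range contributes at most $2\pi m4^{-m}$ to the integral.

\item For $1/P\le|t|\le1/2$ we use $\cos\pi t\le\exp(-\pi^2t^2/2)$, which gives $|\Psi(t)|\le\exp(-\pi^2m/2)\le4^{-m}$.

\item For $2^{-m}/P\le t\le1/P$ we claim that $\Gamma(t)\le(K+1)4^{-m}$.

Here $P\le\beta/t<2^{m+1}P$. Choose $v\in\{0,\dots,m\}$ with $2^{-v}\beta/t\in[P,2P)$, and let $a=2^v\lfloor2^{-v}\beta/t\rfloor$. This is one of the integers \eqref{multipliers}, and $|ta-\beta|\le t2^v\le 2/P$. Thus $\chi=e(taZ)$ differs from $e(\beta Z)$ by at most $4\pi R/P\le\gamma/2$ at every point. It follows that $\alpha=\langle\varphi,\chi\rangle$ satisfies $\gamma/2\le|\alpha|\le1$. We write
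$$
\chi=\alpha\varphi+\psi,\qquad \|\psi\|_{L^2(\mu)}^2=1-|\alpha|^2\le1-\gamma^2/4 .
$$
After relabeling, $a_1=\dots=a_K=a$. Fix $j$ and all $\y_i$ with $i>K$. Up to a constant of modulus one, $e(tW)$ is then equal to
$$
\prod_{i=1}^K\chi(\y_i)=\prod_{i=1}^K\psi(\y_i)+\alpha\sum_{i=1}^K\Big(\prod_{l<i}\psi(\y_l)\Big)\varphi(\y_i)\Big(\prod_{i<l\le K}\chi(\y_l)\Big).
$$
Multiply by $G(\y,j)$ and integrate. The first product contributes at most $(1-\gamma^2/4)^{K/2}\le\exp(-\gamma^2K/8)\le4^{-m}$. In the $i$-th term of the sum, integrate over $\y_i$ first. By the hypothesis on sections this integral has modulus at most $4^{-m}$, and the remaining factors have $L^1$ norm at most one. Adding the $K+1$ terms and averaging over the fixed $\y_i$ proves the claim.
\end{enumerate}
The integral in \eqref{fourier} is therefore at most $(2\pi m+K+1)4^{-m}\le2K4^{-m}$. Multiplication by $H$ gives \eqref{corr}.
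\end{proof}

Note that $L$ and the number of digits of $h$ are polynomial in $m$, whereas the bound \eqref{corr} decays exponentially.

\section{Large Weights for NNs with Multiple Hidden Layers} \label{sec:multiple}

A ReLU network of \emph{depth} $k$ is a composition of $k$ affine maps, the last one scalar, with $\s$ applied componentwise between consecutive maps. It has $k-1$ hidden layers, and its width is the size of the largest one. Let $\NN_k(S)$ be the set of functions given by such networks with width at most $S$ and all weights and thresholds in $[-S,S]$. For $S\ge2$ and input dimension $d\le S$, induction over the layers gives
\begin{equation} \label{supbound}
|N(\x)|\le S^{3k+1},\qquad N\in\NN_k(S),\quad \x\in[-S,S]^d .
\end{equation}
We shall also use the staircase approximation
\begin{equation} \label{stair}
\Big|\s(u)-\eta\sum_{j=1}^J\one[u>j\eta]\Big|\le\eta,\qquad \eta>0,\quad u\le J\eta .
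\end{equation}

We write $\dist_\mu$ for distance in $L^2(\mu)$. A probability measure with a density is called \emph{$(\Lambda,\epsilon)$-spread} if, for each coordinate, the conditional density of that coordinate given the others has supremum at most $\Lambda$ with probability at least $1-\epsilon$.

\subsection{From depth to weights}

We first give the quantitative form of the main result.

\begin{theorem} \label{thm:quant}
For each $k\ge2$ there is an integer $C=C(k)$ with the following property. Let $S\ge q\ge2$ be integers, and let $\mu$ be a probability measure on $[-q,q]^d$, $d\le q$. Suppose that some $F\in\NN_{k+1}(q)$ satisfies
\begin{equation} \label{hyp}
\dist_\mu\big(F,\NN_k(S^C)\big)>2/q .
\end{equation}
Then there exist a dimension $D\le(q\log_2S)^C$, a probability measure $\nu$ on $[-q,q]^D$ and a function $f$ with $|f|\le1$ such that
\begin{enumerate}
\item[(a)] $f$ is a limit in $L^2(\nu)$ of depth-$k$ networks of width at most $(q\log_2S)^C$;
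\item[(b)] $\dist_\nu(f,\NN_k(S))\ge1/2$;
\item[(c)] if $\mu$ is $(\Lambda,\epsilon)$-spread, $\epsilon>0$, then $\nu$ is $(4+q^C\Lambda/\epsilon,\,2\epsilon)$-spread.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $R=q^{3k+7}$ and $\gamma=q^{-6k-15}$. With $P,K,L,H$ as in \eqref{params}, put
$$
\ell=\lceil\log_2H\rceil,\qquad D=Ld+\ell,\qquad S_1=2DS^2,\qquad B=S_1^{3k+1}.
$$
The product $10Bm^3P^7$ is at most $(mS)^c$, where $c$ depends only on $k$. We may therefore take $m=\lceil C_1\log_2S\rceil$, with $C_1=C_1(k)$ so large that
\begin{equation} \label{mchoice}
10Bm^3P^72^{-m}\le1/6 .
\end{equation}
Let $T=4^mq^{3k+4}$ and $r=(qTB)^2$. We choose $C=C(k)$ such that
$$
rTS_1\le S^C,\qquad 2(LR+\ell)\le(q\log_2S)^C,\qquad R+1\le q^C .
$$
The second inequality also bounds $D$.

\emph{The function $\varphi$.} Let $\cQ$ be the closed convex hull of $\{Tg:g\in\NN_k(S_1)\}$ in real $L^2(\mu)$. It is symmetric about zero. We apply Maurey's sampling argument, cf.\ \cite{Barron}. Given a convex combination of the functions $Tg$, the average of $r$ independent samples from it has expected squared error at most $(TB)^2/r=q^{-2}$, by \eqref{supbound}. Every such average belongs to $\NN_k(rTS_1)\subset\NN_k(S^C)$. Hence \eqref{hyp} implies $\dist_\mu(F,\cQ)>1/q$.

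Let $F_0$ be the projection of $F$ onto $\cQ$, and let $\varphi=(F-F_0)/\|F-F_0\|_{L^2(\mu)}$. Every $u\in\cQ$ satisfies $\langle\varphi,u\rangle\le\langle\varphi,F_0\rangle\le\langle\varphi,F\rangle-1/q$. Since $0\in\cQ$ and $|F|\le q^{3k+4}$, we conclude that
\begin{equation} \label{phi}
\langle\varphi,F\rangle\ge1/q,\qquad |\langle\varphi,g\rangle|\le4^{-m}\quad\text{for all }g\in\NN_k(S_1).
\end{equation}

\emph{The function $Z$.} We regard the output threshold of $F$ as a multiple of $\s(1)$. Then $F$ is a combination of at most $q+1$ functions $\s(V)$, $V\in\NN_k(q)$, with coefficients bounded by $q$. By \eqref{phi}, one of them satisfies $|\langle\varphi,\s(V)\rangle|\ge q^{-4}$. Write
$$
V=c_0+\sum_{l=1}^qc_l\s(U_l),\qquad U_l\in\NN_{k-1}(q),\quad |c_lU_l|\le q^{3k}.
$$
Let $\eta=q^{-6}$ and $J=q^{3k+6}$. Define $Z_l=\sum_{j=1}^J\one[|c_l|U_l>j\eta]$ if $c_l\ge0$, and define $Z_l$ as $J$ minus this sum if $c_l<0$. Then $Z=\sum_lZ_l$ takes values in $\{0,\dots,R\}$. With $v_0=c_0-\eta J\,\#\{l\geq1:c_l<0\}$, the estimate \eqref{stair} gives
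$$
|V-v_0-\eta Z|\le q\eta=q^{-5}.
$$
Thus $|\langle\varphi,\s(v_0+\eta Z)\rangle|\ge q^{-4}-q^{-5}\ge q^{-5}$. Moreover, $|v_0+\eta z|\le q^{3k+2}$ for $0\le z\le R$, and $R+1\le q^{3k+8}$. Lemma \ref{lem:dft} now yields \eqref{witness} for some $\beta$.

We apply the construction of Section \ref{sec:construction}. Let $\z\in\R^\ell$ be the vector of binary digits of $h$ plus an independent uniform vector from $[0,1/4]^\ell$. Let $\nu$ be the law of $(\y,\z)$. Since $\z$ determines $h$, formula \eqref{target} defines $f$ almost everywhere as a function of $(\y,\z)$. We set $f=0$ elsewhere.

\emph{Proof of (a).} Almost everywhere, $f$ is an affine function of the $LR$ indicators $\one[|c_l|U_l(\y_i)-j\eta>0]$ and the $\ell$ indicators $\one[z_i-1/2>0]$. All their arguments are computed with $k-2$ hidden layers of width at most $Lq+\ell$, where $z_i\ge0$ is carried forward by $\s(z_i)=z_i$. For every real $u$, the difference $\s(\tau u)-\s(\tau u-1)$ lies in $[0,1]$ and tends to $\one[u>0]$ as $\tau\to\infty$. Replacing each indicator by this difference gives depth-$k$ networks of width at most $2(LR+\ell)$. They converge to $f$ by dominated convergence.

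\emph{Proof of (b).} Let $N\in\NN_k(S)$ have $D$ inputs. Since $D\le S_1$, we have $|N|\le B$ on $[-q,q]^D$. Let $G(\y,h)$ be the average of $N(\y,\z)/B$ over the uniform noise in $\z$. Fixing all inputs of $N$ except one $\y_i$ only changes the thresholds of the first layer, which remain bounded by $S+DSq\le S_1$. Each section of $G$ is thus an average of members of $\NN_k(S_1)$, divided by $B\ge1$. By \eqref{phi}, Theorem \ref{thm:transfer} applies, and \eqref{mchoice} gives $|\E[sN]|\le1/6$. Therefore
$$
\|f-N\|_{L^2(\nu)}\ge\E[s(f-N)]\ge\frac23-\frac16=\frac12 .
$$

\emph{Proof of (c).} The measure $\nu$ has a density, and the conditional density of each $z_i$ is at most $4$. Consider a coordinate $t$ of some $\y_i$, and condition on all other coordinates of $\y$. Let $p(t)$ be the resulting density, which is a conditional density of $\mu$, and write $Z(t)$ for $Z(\y_i)$. For $0\le j\le R$, let $Q_j$ be the probability mass function of $a_ij+\sum_{l\ne i}a_lZ(\y_l)+\xi$. Then $h$ has mass function $Q(h)=\int p(t)Q_{Z(t)}(h)\,dt$. By Bayes' rule, the density of $t$ after further conditioning on $\z$ is
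$$
p(t)\,\frac{Q_{Z(t)}(h)}{Q(h)}\le p(t)\sum_{j=0}^R\frac{Q_j(h)}{Q(h)} .
$$
The sum does not depend on $t$ and has expectation at most $R+1$. By Markov's inequality it exceeds $(R+1)/\epsilon$ with probability at most $\epsilon$. Also $\sup p>\Lambda$ with probability at most $\epsilon$. This proves (c).
\end{proof}

The dimension depends on $S$ only through $\log S$. Thus a depth separation with $S=2^{q^{\alpha}}$, for a fixed $\alpha>0$, yields a weight separation of order $2^{D^{\Omega(1)}}$.

\subsection{Equivalence for the ReLU activation function}

We now consider families $\mu=(\mu_n)_{n\ge2}$, where $\mu_n$ is a probability measure on $\R^{d_n}$. We call $\mu$ \emph{regular} if
\begin{itemize}
\item for some $c$, we have $d_n\le n^c$ and $\mu_n$ is supported in $[-n^c,n^c]^{d_n}$ for all $n$;
\item for every $a$ there is $b$ such that $\mu_n$ is $(n^b,n^{-a})$-spread for all $n$.
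\end{itemize}
The second requirement is the condition of almost-bounded conditional density in \cite{VS}. The first implies their condition of almost-bounded support.

Let $f=(f_n)$ be a sequence of functions with $|f_n|$ bounded $\mu_n$-almost everywhere by a polynomial in $n$. We write $f\in\cB_k(\mu)$ if for every $a$ there is $b$ such that
\begin{equation} \label{classB}
\dist_{\mu_n}\big(f_n,\NN_k(n^b)\big)\le n^{-a}\qquad\text{for all large }n .
\end{equation}
We write $f\in\cA_k(\mu)$ if the same holds for depth-$k$ networks of width at most $n^b$ with arbitrary real parameters. Clearly $\cB_k(\mu)\subset\cA_k(\mu)$. The identity $t=\s(t)-\s(-t)$ gives $\cB_k(\mu)\subset\cB_{k+1}(\mu)$. We need the following known result.

\begin{theorem}[\cite{VS}, Theorem 3.1] \label{thm:VS}
For every regular $\mu$ and every fixed $k$, we have $\cA_k(\mu)\subset\cB_{3k+3}(\mu)$.
\end{theorem}

In \cite{VS} the families are indexed by the dimension. To pass to that convention, append independent uniform coordinates so that $d_n=n^c$ for an integer $c$, and use the zero function in all other dimensions. The appended inputs of an approximating network can then be fixed at values where its error is no larger than average.

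\begin{theorem} \label{thm:equiv}
For every $k\ge2$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Large weights add power: $\cB_k(\mu)\ne\cA_k(\mu)$ for some regular $\mu$.
\item[(ii)] One more layer adds power: $\cB_k(\mu)\ne\cB_{k+1}(\mu)$ for some regular $\mu$.
\item[(iii)] Some constant depth adds power: $\cB_k(\mu)\ne\cB_{k'}(\mu)$ for some regular $\mu$ and some $k'>k$.
\end{enumerate}
All three hold for $k=2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:VS} shows that (i) implies (iii), and Theorem \ref{thm:single} gives (i) for $k=2$.

To see that (iii) implies (ii), suppose $\cB_{k+1}(\mu)=\cB_k(\mu)$. We show by induction that $\cB_j(\mu)=\cB_k(\mu)$ for all $j>k$. Assume this for $j$, let $f\in\cB_{j+1}(\mu)$, and fix $a$. Approximate $f_n$ within $n^{-a}$ by a member $c_0+\sum_ic_i\s(V_{n,i})$ of $\NN_{j+1}(n^b)$. For each $n$, select the $V_{n,i}$ that requires the largest integer $S$ to be approximated within $n^{-a-2b}$ by $\NN_k(S)$. The selected sequence belongs to $\cB_j(\mu)=\cB_k(\mu)$, so one polynomial bound on $S$ serves for all $i$. We substitute these approximations. Since $\s$ is $1$-Lipschitz, we obtain networks of depth $k+1$, with polynomial width and weights, whose error is at most $2n^{-a}$. Hence $f\in\cB_{k+1}(\mu)=\cB_k(\mu)$.

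It remains to show that (ii) implies (i). Let $g\in\cB_{k+1}(\mu)\setminus\cB_k(\mu)$. There is $a$ such that, for every $b$, the distance from $g_n$ to $\NN_k(n^b)$ exceeds $n^{-a}$ for infinitely many $n$. Choose an integer $c\ge a+2$ so large that $q=n^c$ bounds the dimension and the support of $\mu_n$, and that for all large $n$ some $F_n\in\NN_{k+1}(q)$ is within $n^{-a-1}$ of $g_n$. Then, for every $b$,
$$
\dist_{\mu_n}\big(F_n,\NN_k(n^b)\big)>n^{-a-1}\ge2/q\qquad\text{for infinitely many }n .
$$
Let $S_n$ be the largest integer $S\in[q,2^n]$ for which $F_n$ satisfies \eqref{hyp}, if there is one. For every $b$, the number $S_n$ exists and is at least $n^b$ for infinitely many $n$. When it exists, let $\nu_n$ and $f_n$ be given by Theorem \ref{thm:quant}. Otherwise take the uniform measure on $[0,1]$ and $f_n=0$.

Since $\log_2S_n\le n$, the dimensions and widths in Theorem \ref{thm:quant} are polynomial in $n$. The family $\nu$ is regular by (c). We have $f\in\cA_k(\nu)$ by (a) and $f\notin\cB_k(\nu)$ by (b).
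\end{proof}

The induction shows that if (ii) fails at one depth, it fails at all greater depths. The depths at which large weights help therefore form an initial segment of $\{2,3,\dots\}$, and this segment is not empty.

\subsection{Equivalence for the binary activation function}

A threshold circuit has inputs in $\{0,1\}^d$ and gates $\one[c_0+\sum_ic_ig_i>0]$, where each $g_i$ is an input or an earlier gate. Let $\cC_k(S)$ be the set of functions computed by circuits of depth at most $k$ with at most $S$ gates and integer coefficients in $[-S,S]$. Let $\hLT_k$ consist of the sequences $(F_d)$ with $F_d\in\cC_k(d^{O(1)})$. The class $\LT_k$ is defined in the same way with arbitrary coefficients, and $\TC=\bigcup_k\hLT_k$. By \cite{GHR},
\begin{equation} \label{GHRincl}
\hLT_k\subset\LT_k\subset\hLT_{k+1}.
\end{equation}

\begin{theorem} \label{thm:binary}
For every $k\ge2$, we have $\LT_k=\hLT_k$ if and only if $\TC=\hLT_k$.
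\end{theorem}

\begin{proof}
If $\TC=\hLT_k$, then $\LT_k=\hLT_k$ by \eqref{GHRincl}. Suppose now that $\TC\ne\hLT_k$. Then $\hLT_{k+1}\ne\hLT_k$, since otherwise the substitution argument of Theorem \ref{thm:equiv}, applied to the subcircuits below the output gate, would reduce every constant depth to $k$.

We prove the following analogue of Theorem \ref{thm:quant}, for a sufficiently large constant $C$. If $S\ge q\ge\max(d,2)$ and $F\in\cC_{k+1}(q)\setminus\cC_k(S^C)$ has $d$ inputs, then some function outside $\cC_k(S)$ has a circuit of depth at most $k$, with unrestricted coefficients and at most $(q\log_2S)^C$ inputs and gates.

Let $R=6q^2$ and $\gamma=1/(12q^2(R+1))$. We use \eqref{params}, and set $D=Ld+\lceil\log_2H\rceil$, $S_1=(D+1)S$ and $T=3q^24^m$. As before, we take $m=\lceil C_1\log_2S\rceil$ with a constant $C_1$ so large that
\begin{equation} \label{mchoice2}
10m^3P^72^{-m}<\frac1{2S(S+D)} .
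\end{equation}

Write $F=\one[V>0]$, where $V$ is the integer-valued argument of the output gate. The coefficients of any gate of this circuit have absolute sum at most $q(2q+1)\le3q^2$. Let $\cQ$ be the convex hull of $\{\pm Tg:g\in\cC_{k-1}(S_1)\}$. We claim that the uniform distance from $V$ to $\cQ$ exceeds $1/4$.

If not, take a nearest point of $\cQ$ and sample $r=32T^2(d+2)$ of its terms. By Hoeffding's inequality, at each input the average deviates by $1/4$ or more with probability at most $2\exp(-d-2)$. A union bound gives $\widetilde V=(T/r)\sum_{i=1}^r\pm g_i$ with $|V-\widetilde V|<1/2$ on $\{0,1\}^d$. Then $F=\one[2r\widetilde V-r>0]$ belongs to $\cC_k(S^C)$, a contradiction.

By separation in finite dimension, there are a probability measure $\mu$ on $\{0,1\}^d$ and a function $\varphi$ with values $\pm1$ such that $\langle\varphi,V\rangle>1/4+\max_{u\in\cQ}\langle\varphi,u\rangle$. Hence
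$$
\langle\varphi,V\rangle>1/4,\qquad |\langle\varphi,g\rangle|\le3q^2/T=4^{-m}\quad\text{for all }g\in\cC_{k-1}(S_1).
$$
We regard the inputs and the constant $1$ as gates of depth one. Some gate $g$ occurring in $V$, of depth at most $k$, then satisfies $|\langle\varphi,g\rangle|\ge1/(12q^2)$. Let $Z$ be its argument plus $3q^2$. This takes values in $\{0,\dots,R\}$ and is an affine function of gates of depth at most $k-1$. Lemma \ref{lem:dft} gives \eqref{witness}.

Consider
$$
F'=\one[2(h-W)-3K>0]
$$
as a function on $\{0,1\}^D$, whose inputs are $\y$ and the binary digits of $h$. It has a circuit of depth at most $k$ with at most $Lq+1$ gates, in which only the output gate has large coefficients. Under \eqref{hint} we have $2F'-1=s$.

Suppose $F'\in\cC_k(S)$, with output gate $\one[c_0+\sum_ic_ig_i>0]$. We use the discriminator argument of \cite{Hajnal}. Since $s(c_0-1/2+\sum_ic_ig_i)\ge1/2$ and $\E s=0$, some $g_i$ satisfies $|\E[sg_i]|\ge1/(2S(S+D))$. But every section of $g_i$ lies in $\cC_{k-1}(S_1)$, so this contradicts Theorem \ref{thm:transfer} and \eqref{mchoice2}. The analogue is proved.

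Finally, let $(F_d)\in\hLT_{k+1}\setminus\hLT_k$, with $F_d\in\cC_{k+1}(q)$ and $q=d^c$. Apply the analogue with the largest $S\in[q,2^d]$ such that $F_d\notin\cC_k(S^C)$, whenever there is one. These values of $S$ are not polynomially bounded. We pad the resulting functions to exactly $d^{c'}$ inputs for a fixed integer $c'$, and use the zero function in the other dimensions. This gives a member of $\LT_k\setminus\hLT_k$.
\end{proof}

The same hypothesis on threshold circuits suffices for ReLU networks.

\begin{corollary} \label{cor:TC}
Let $k\ge2$. If $\TC\ne\hLT_k$, then $\cB_k(\mu)\ne\cA_k(\mu)$ for some regular $\mu$.
\end{corollary}

\begin{proof}
Suppose the conclusion fails, so that (iii) of Theorem \ref{thm:equiv} fails as well. Let $(F_d)\in\TC$ and $f_d=2F_d-1$. For integers $u$ we have $\one[u>0]=\s(u)-\s(u-1)$. Also, $\s(2x-1)-\s(2x-2)$ equals $0$ on $[0,1/4]$ and $1$ on $[1,5/4]$. So a ReLU network of constant depth, with polynomial width and weights, takes the value $f_d(\vv)$ on each cube $\vv+[0,1/4]^d$.

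For any sequence of probability measures $\pi_d$ on $\{0,1\}^d$, adding uniform noise from $[0,1/4]^d$ gives a regular family. Under this family, $f_d$ is approximated within $1/2$ by $\NN_k(S)$ for a polynomial $S=S(d)$. One polynomial serves for all $\pi_d$, since otherwise we could select a sequence $(\pi_d)$ for which none does.

Such an approximation has correlation at least $1/2$ with $f_d$. Fixing the noise at a suitable value gives $N\in\NN_k((d+1)S)$ with $\E_{\pi_d}[f_dN]\ge1/2$. By the minimax theorem, some convex combination $\bar N$ of members of $\NN_k((d+1)S)$ satisfies $f_d\bar N\ge1/2$ on all of $\{0,1\}^d$. Sampling as in Theorem \ref{thm:binary}, with the bound \eqref{supbound}, gives $N\in\NN_k(d^{O(1)})$ with $f_dN\ge1/4$ on $\{0,1\}^d$.

We convert $N$ into a threshold circuit in the standard way, cf.\ \cite{MSS}. Round its parameters to multiples of $\eta$, where $1/\eta$ is an integer, and replace each neuron by the staircase \eqref{stair}. Each layer multiplies the incoming error by $d^{O(1)}$ and adds at most $\eta d^{O(1)}$. Polynomial values of $1/\eta$ and $J$ thus keep the total error below $1/4$. Thresholding the output and multiplying the argument of every gate by $\eta^{-2}$ shows that $(F_d)\in\hLT_k$. Hence $\TC=\hLT_k$.
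\end{proof}

In the other direction, it is noted in \cite[Section 3.2]{VS} that statement (iii) at a depth $k\ge4$ implies $\TC\ne\hLT_{k-2}$, which is an open problem for $k\geq 5$. By Theorem \ref{thm:equiv}, the same barrier applies to statement (i). Together with Corollary \ref{cor:TC}, this shows that large weights help ReLU networks at every depth precisely when the depth hierarchy of $\TC$ is infinite.

\section{Summary} \label{sec:summary}

We studied whether the weights of a NN can be polynomially bounded without changing its depth. For ReLU networks with a single hidden layer they cannot, and the required output weights can be exponential in the dimension. For every depth $k\ge2$, and for both the ReLU and the binary activation functions, they can be bounded if and only if all constant depths reduce to depth $k$. Some increase of depth in the simulations of \cite{VS} and \cite{GHR} is therefore necessary at every depth, unless $\TC$ collapses to a fixed depth.

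\end{document}
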